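# On the Dimension of the Set of Matrix and Rim Perturbations that Preserve an Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the dimension of the cone of directions in which all the data of a linear program, including the matrix, can move without changing the optimal partition. The matrix is assumed to have full row rank, and the primal and dual to be strictly feasible. Let $p$ and $d$ be the dimensions of the two optimal sets, and let $A_B$ consist of the columns used at some optimum. The cone has codimension $0$ if $p=d$, and $\operatorname{rank}(A_B)+|p-d|$ otherwise. If only prescribed matrix entries may vary with the rim, computing its dimension is NP-hard. Under the same assumptions, we find the dimension for convex quadratic programs in which the Hessian varies too. When strict complementarity fails, the partition determines the *difference* between the dimensions of the cone and the primal-dual optimal set, whereas for rim perturbations it determines their sum.

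**Keywords:** linear programming, quadratic programming, optimal partition, sensitivity analysis, matrix pencil.

## 1 Introduction and Background

We study the program

$$\min\{c^\top x+\tfrac12x^\top Qx : Ax=b,\ x\ge0\},$$

where $A$ is $m\times n$ and $Q$ is symmetric and positive semi-definite. A linear program has $Q=0$. The primal-dual optimal solutions are the triples $(x,y,s)$ with

$$Ax=b,\qquad A^\top y+s=c+Qx,\qquad x,s\ge0,\qquad x^\top s=0 .$$

Throughout, we assume full row rank and strict feasibility:

**(A)** $\operatorname{rank}(A)=m$, and some $\bar x,\bar y,\bar u$ satisfy $A\bar x=b$, $\bar x>0$ and $c+Q\bar u-A^\top\bar y>0$.

The optimal solutions form a nonempty product $P^*\times D^*$. In the optimal partition $(B|T|N)$, the set $B$ indexes the $x_i$ that are positive at some optimum, $N$ does the same for the $s_i$, and $T$ contains the rest. For a linear program, $T=\emptyset$. Fix an optimal solution with $x^*_B>0$ and $s^*_N>0$, and put

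$$J=B\cup T,\qquad k=|B|,\qquad j=|J|,\qquad p=\dim(P^*),\qquad d=\dim(D^*).$$

Then $p$ and $d$ are also the dimensions of

$$P_0=\ker A_B\cap\ker Q_{BB}\qquad\text{and}\qquad D_0=\ker A_J^\top .$$

(See [1, 10] for these facts.)

Greenberg, Holder, Roos and Terlaky [10] proved that the rim directions $(\delta b,\delta c)$ that preserve the partition form a set of codimension $p+d+|T|$. We ask how many degrees of freedom are lost when the matrices move as well. Section 2 answers this for linear programs, and Section 3 for quadratic programs.

Matrix perturbations have been studied from an optimal basis by Freund [5] and Zuidwijk [15], and from the optimal partition by Greenberg [9] and by Ghaffari-Hadigheh and Mehanfar [8, 12]; see also [11]. That work describes solutions, values and invariancy intervals along a given direction. To our knowledge, the dimension of the set of invariant directions has not been determined. Our methods draw on the dimension counts for matrix pencils in [2, 14] and the use of normal spaces in [4]. There, both coefficients of the pencil are free. Here one is fixed, and in Section 3 the other has a symmetric part and a zero block.

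Write a direction as $h=(E,F,\delta b,\delta c)$, with $F$ symmetric. Call $h$ *invariant* if, for all sufficiently small $\theta\ge0$, the program with data

$$(A+\theta E,\ Q+\theta F,\ b+\theta\,\delta b,\ c+\theta\,\delta c)$$

is convex, has an optimal solution, and has optimal partition $(B|T|N)$.

The invariant directions form a semialgebraic cone, and dimension means semialgebraic dimension [3]. We use the following standard facts. Semialgebraic maps do not raise dimension. When the fibers of a projection have constant dimension, the dimensions of image and fiber add. Semialgebraic choices can be made differentiably outside a subset of smaller dimension. "Almost all" means outside such a subset.

A *pencil* is a matrix $G=G_1+\lambda G_0$. Let $\Gamma(G)$ be the space of constant vectors $g$ for which $Gz=g$ has a solution $z$ that is rational in $\lambda$ and bounded as $\lambda\to\infty$. Constant solutions show that

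$$\Gamma(G)\supseteq G_1(\ker G_0). \tag{1}$$

Put $\lambda=1/\theta$, $\mathbf A=E+\lambda A$ and $\mathbf Q=F+\lambda Q$. Substitute $x_B=x^*_B+\xi$, $y=y^*-\eta$, $x_{T\cup N}=0$ and $s_J=0$ into the perturbed optimality equations. Apart from the equations defining $s_N$, they become

$$K\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\begin{pmatrix}\gamma\\ \beta\end{pmatrix},\qquad K=K_1+\lambda K_0=\begin{pmatrix}\mathbf Q_{JB}&\mathbf A_J^\top\\ \mathbf A_B&0\end{pmatrix}, \tag{2}$$

where $\beta=\delta b-Ex^*$ and $\gamma=(E^\top y^*-Fx^*-\delta c)_J$. We use $(E,F,\beta,\gamma,\delta c_N)$ as linear coordinates for $h$. A null vector of $K_0$ has $\xi^\top Q_{BB}\xi=0$, so $\ker K_0=P_0\times D_0$.

**Lemma 1.1** *Suppose $Q+\theta F$ is positive semi-definite for small $\theta\ge 0$.*

1. *If $h$ is invariant, then $(\gamma,\beta)\in\Gamma(K)$.*
2. *Fix $E$ and $F$. If $(\gamma,\beta)\in\Gamma(K)$ is sufficiently small, then for small $\theta$ there is an optimal solution in which $x$ and $s$ have supports $B$ and $N$. If also $T=\emptyset$, then $h$ is invariant.*

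**Proof:** We first bound the optimal solutions (compare [13]). Write $Q_\theta=Q+\theta F$. By (A), the perturbed program has a feasible point $\bar x_\theta\to\bar x$, and the dual slack $\bar s_\theta$ at $(\bar u,\bar y)$ has a positive limit. Any optimal $(x,y,s)$ satisfies

$$(x-\bar x_\theta)^\top(s-\bar s_\theta)=(x-\bar x_\theta)^\top Q_\theta(x-\bar u)\ge-\tfrac14(\bar x_\theta-\bar u)^\top Q_\theta(\bar x_\theta-\bar u).$$

Thus $x^\top\bar s_\theta+\bar x_\theta^\top s$ is bounded as $\theta\to0$, and so are $x$, $s$ and $y$. If $h$ is invariant, the least-norm solution of (2) is therefore bounded. It is rational for large $\lambda$, which proves 1.

For 2, choose bounded solutions for a basis of $\Gamma(K)$. Small combinations of them keep $x_B$ and $s_N$ positive. If $T=\emptyset$, the resulting solution is strictly complementary and so determines the partition. □

## 2 Linear Programs

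In this section $Q=F=0$, and $H_L\subseteq\mathbb R^{mn+m+n}$ is the cone of invariant directions. The example used in [10] already shows that $H_L$ need not be convex.

**Example:** $\min\{0:\sum_ix_i=1,\ x\ge0\}$, with $n\ge2$.

> Here $p=n-1$ and $d=0$. Invariance means that $\delta c$ is a multiple of $(1+\theta E_{11},\dots,1+\theta E_{1n})^\top$ for every small $\theta>0$. Either $\delta c=0$, or each of $\delta c$ and $E$ has equal entries. So $H_L$ is the union of two subspaces, of codimensions $n$ and $2n-2$. The optimal price is constant on the first and equals $\theta\,\delta c_1/(1+\theta E_{11})$ on the second. □

We need two lemmas about a $\mu\times\nu$ pencil $G$. Call $G$ *transversal* if

$$G_1(\ker G_0)+\operatorname{col}(G_0)=\mathbb R^\mu .$$

For fixed $G_0$ this is an open condition, and it holds for almost all $G_1$ when $\mu\le\nu$. It implies that $G_1^\top$ is injective on $\ker G_0^\top$.

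**Lemma 2.1** *A transversal pencil has full row rank for large $\lambda$, and $\Gamma(G)=\mathbb R^\mu$. If also $G_0w=G_1w=0$, then any given neighborhood of $w$ contains a null vector of $G_1'+\lambda G_0$ for all $G_1'$ near $G_1$ and all large $\lambda$.*

**Proof:** After constant row operations, $G_0$ consists of independent rows followed by zero rows. Obtain $\tilde G(\theta)$ from $G_0+\theta G_1$ by dividing the latter rows by $\theta$. Transversality says that $\tilde G(0)$ has full row rank. Hence $\tilde G$ has a right inverse that is rational and continuous in $(\theta,G_1)$ nearby. The equation $Gz=g$ becomes $\tilde Gz=\tilde g$ with $\tilde g$ bounded, and in the last statement $\tilde G(0)w=0$. The claims follow. □

The next lemma writes solutions in the realization form used in [15]. A *companion matrix* of order $a$ is a matrix $\Lambda$ with $\Lambda e_i=e_{i+1}$ for $i<a$.

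**Lemma 2.2** *Fix $G_0$ and a subspace $U\subseteq\ker G_0$. Suppose $Gz=g$ has a bounded rational solution with $z(\infty)\in U$. Then there are $a\ge0$, $z_0\in U$, a $\nu\times a$ matrix $X$ with $\operatorname{rank}(G_0X)=a$, and a companion matrix $\Lambda$, such that*

$$G_1X=G_0X\Lambda,\qquad g=G_1z_0+G_0Xe_1 . \tag{3}$$

*(Terms containing $X$ are absent if $a=0$.) The vector $z_0+X(\lambda I+\Lambda)^{-1}e_1$ solves $Gz=g$. For each $a$, the pairs $(G_1,g)$ of this form have codimension at least*

$$\mu-\dim(U)+a(\mu-\nu-1). \tag{4}$$

**Proof:** Expand $z=z_0+z_1\lambda^{-1}-z_2\lambda^{-2}+z_3\lambda^{-3}-\cdots$. Then $g=G_1z_0+G_0z_1$, and $G_1z_i=G_0z_{i+1}$ for $i\ge1$. Let $a$ be least such that $G_0z_{a+1}$ lies in the span of $G_0z_1,\dots,G_0z_a$. Taking $X=(z_1\ \cdots\ z_a)$ gives (3), and substitution verifies the stated solution.

The choice of $(z_0,X,\Lambda)$ involves $\dim(U)+a\nu+a$ parameters. For each choice, (3) imposes $(a+1)\mu$ independent affine equations on $(G_1,g)$. The difference is (4). □

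**Theorem 2.1** *For a linear program satisfying (A),*

$$\operatorname{codim}(H_L)=\begin{cases}0&\text{if }p=d,\\ \operatorname{rank}(A_B)+|p-d|&\text{if }p\ne d.\end{cases}$$

**Proof:** We have $p=k-\operatorname{rank}(A_B)$ and $d=m-\operatorname{rank}(A_B)$. System (2) decouples, so $\Gamma(K)=\Gamma(\mathbf A_B^\top)\times\Gamma(\mathbf A_B)$. By Lemma 1.1, the fiber of $H_L$ over $E$ has the same codimension as $\Gamma(K)$.

If $k=m$, both pencils are transversal for almost all $E$, so the codimension is $0$.

Suppose $k>m$. Lemma 2.2, with $G=\mathbf A_B^\top$ and $U=D_0$, covers $H_L$ by finitely many sets of codimension at least

$$k-d+a(k-m-1)\ge k-d. \tag{5}$$

Conversely, $\mathbf A_B$ is transversal for almost all $E$. For these $E$ we have $\Gamma(\mathbf A_B)=\mathbb R^m$, and (1) gives $\dim\Gamma(\mathbf A_B^\top)\ge d$. Hence the codimension is exactly $k-d=\operatorname{rank}(A_B)+p-d$.

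If $k<m$, exchanging the two pencils gives $m-p=\operatorname{rank}(A_B)+d-p$. □

The rim cone has full dimension only when both optimal solutions are unique. With the matrix free, the two kinds of nonuniqueness can offset each other.

**Corollary 2.1** *The cone $H_L$ has an interior point if, and only if, $\dim(P^*)=\dim(D^*)$.* □

When the dimensions differ by at least two, a typical invariant direction holds one of the solutions still.

**Corollary 2.2** *If $p\ge d+2$, then for almost all $h\in H_L$ the optimal $y$ is unique and independent of $\theta$ for small $\theta>0$. If $d\ge p+2$, the same holds for the optimal $x$.*

**Proof:** Let $p\ge d+2$. By (5), directions with $a\ge1$ have codimension greater than $k-d$. So do those with $a=0$ and $\mathbf A_B$ not transversal. For the rest, the constant $z_0$ is the only solution of $\mathbf A_B^\top\eta=\gamma$. The other case is symmetric. □

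The example with $n=2$ shows that a difference of one is not enough.

In applications, only some matrix entries may be uncertain. Restrict $E$ to a set $S$ of positions, leaving the rim free, and let $H_S$ be the resulting cone. For comparison, let $R_S$ be the set of all data $(A+E,b',c')$, with $E$ so restricted, whose optimal partition is $(B|N)$. Thus $H_S$ records the segments in $R_S$ that start at the given data. Codimensions are now taken in $\mathbb R^{|S|+m+n}$.

**Theorem 2.2** *For linear programs satisfying (A), the following hold.*

1. *Near $(A,b,c)$, the set $R_S$ has codimension $k+m-2\rho_S$, where $\rho_S$ is the maximum rank of $A_B+E_B$. If $S$ contains every position, this codimension is $|p-d|$.*
2. *Computing $\dim(H_S)$ is NP-hard, even when $A$ is a 0-1 matrix, $c=0$, $p=1$ and $d=0$.*

**Proof:** Let $A'=A+E$ be near $A$. Membership in $R_S$ requires $b'\in\operatorname{col}(A'_B)$ and $c'_B\in\operatorname{col}(A_B'^\top)$. These conditions define a subspace of codimension $k+m-2\operatorname{rank}(A_B')$. Take $(x,y,s)$ near $(x^*,y^*,s^*)$, with $x$ and $s$ supported on $B$ and $N$. The rim data $(A'x,A'^\top y+s)$ then have partition $(B|N)$ and fill an open part of that subspace near $(b,c)$. Since the rank is $\rho_S$ for almost all $E$, statement 1 follows.

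For 2, we reduce from vertex cover. Take a graph $(V,\mathcal E)$ with at least one edge and with cover number $\tau$. Orient its edges, and put $M=|V|+|\mathcal E|+2$. Define $A$ and $S$ by listing the equations $(A+\theta E)z=0$:

$$\begin{aligned}
z_v-\theta\alpha_vz_0&=0 &&(v\in V),\\
t_e+z_0+z_u&=0 &&(e=(u,v)\in\mathcal E),\\
o_e+z_v+\theta\alpha_et_e&=0 &&(e=(u,v)\in\mathcal E),\\
(1+\theta\phi_{ei})g_{ei}-\theta\psi_{ei}o_e&=0 &&(e\in\mathcal E,\ 1\le i\le M).
\end{aligned}$$

The unknowns are $z_0,z_v,t_e,o_e,g_{ei}$. Up to sign, the $\alpha$, $\phi$ and $\psi$ are the free entries of $E$. The 0-1 matrix $A$ has full row rank, $m+1$ columns, and no zero column. With $b=A\mathbf 1$ and $c=0$, assumption (A) holds for $\bar x=\mathbf 1$ and $\bar y=-\mathbf 1$. Also $N=\emptyset$, $p=1$ and $d=0$.

Let $z(\theta)$ be the null vector with $z_0=1$. A direction is invariant exactly when $\delta c^\top z(\theta)\equiv0$. So the codimension $f(E)$ of the fiber over $E$ is the dimension of the real span of the coordinate functions of $z(\theta)$. Note that

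$$o_e=\theta(\alpha_e-\alpha_v)+\theta^2\alpha_e\alpha_u .$$

Suppose every $o_e$ vanishes identically. This says that $\alpha_e=\alpha_v$ for each edge and that the vertices with $\alpha_v\ne0$ are independent. Such $E$ form a set of codimension $|\mathcal E|+\tau$. If $\alpha\ne0$, then $f(E)=2$, for a total codimension of $|\mathcal E|+\tau+2$. If $\alpha=0$, the total is $|\mathcal E|+|V|+1$, which is no smaller.

Suppose instead that some $o_e\not\equiv0$. Let $r$ count the distinct values of $\phi_{ei}$ among the $i$ with $\psi_{ei}\ne0$. The functions $g_{ei}=\theta o_e\psi_{ei}/(1+\theta\phi_{ei})$ give $f(E)\ge r$. Select one index for each value. Every other index satisfies $\psi_{ei}=0$ or $\phi_{ei}=\phi_{ei'}$ for a selected $i'$. These are $M-r$ independent equations, so the total codimension is at least $M$.

Therefore $\operatorname{codim}(H_S)=|\mathcal E|+\tau+2$. □

For rational data, $\rho_S$ is computable in polynomial time [7]. The hardness thus comes from requiring straight segments, as does the term $\operatorname{rank}(A_B)$ in Theorem 2.1.

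## 3 Quadratic Programs

Now let $F$ vary too, and let $H_Q\subseteq\mathbb R^{mn+n(n+1)/2+m+n}$ be the cone of invariant directions. System (2) no longer decouples, and the count (4) does not apply to $K$, because the entries of $K_1$ are not independent. Special choices of $(E,F)$ enlarge $\Gamma(K)$. The main task is to show that, when $T\neq\emptyset$, they cost at least as many dimensions as they gain.

For a rational matrix $\Phi(\lambda)$, let $\Phi^-$ be $\Phi$ minus its polynomial part. Let $\operatorname{Res}\Phi$ be the coefficient of $\lambda^{-1}$ in its expansion at infinity. For any pencil $G$,

$$G\Phi\text{ polynomial and }\operatorname{Res}\Phi=0\quad\Longrightarrow\quad G\Phi^-=0, \tag{6}$$

because $G\Phi^-$ is then both polynomial and $O(\lambda^{-1})$.

Kernels of pencils are taken over $\mathbb R(\lambda)$. Define the real vector space

$$\mathcal T(G)=\{z\text{ rational}:Gz\text{ is polynomial}\}\,/\,(\text{polynomial vectors}+\ker G),$$

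and the numbers

$$\kappa(G)=\dim_{\mathbb R(\lambda)}\ker G,\quad \varepsilon(G)=\dim\operatorname{Res}(\ker G),\quad \ell(G)=\dim\mathcal T(G),\quad \omega(G)=\varepsilon(G)+\ell(G).$$

**Lemma 3.1** *Every pencil satisfies $\ell(G)=\ell(G^\top)$ and*

$$\dim\Gamma(G)=\dim\ker G_0+\omega(G)-2\kappa(G).$$

*If $G$ is square and $\det G\not\equiv0$, then $\omega(G)=\deg\det G$.*

**Proof:** These quantities are additive over direct sums and unchanged by constant changes of basis. By Kronecker's theorem [6], $G$ is equivalent to a direct sum of blocks of the four types below. Here $C$ has order $r$, $N_0$ is a nilpotent Jordan block, and $L_r=(0\ I_r)+\lambda(I_r\ 0)$ is $r\times(r+1)$.

| Block | $\dim\Gamma$ | $\dim\ker G_0$ | $\kappa$ | $\varepsilon$ | $\ell$ |
|---|---|---|---|---|---|
| $C+\lambda I$ | $r$ | 0 | 0 | 0 | $r$ |
| $I+\lambda N_0$ | 1 | 1 | 0 | 0 | 0 |
| $L_r$ | $r$ | 1 | 1 | $r+1$ | 0 |
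| $L_r^\top$ | 0 | 0 | 0 | 0 | 0 |

The first two rows follow by inverting the block. For the last two, $L_r$ is transversal, has a polynomial right inverse, and has kernel spanned by $(1,-\lambda,\dots,(-\lambda)^r)^\top$. Each assertion holds block by block. □

These numbers are semialgebraic functions of $G$ with finitely many values, so we may split any set according to their values.

Regarding vectors indexed by $B$ as vectors indexed by $J$ that vanish on $T$, put

$$\mathcal B=\ker\mathbf A_J,\qquad \mathcal A=\ker\mathbf A_B,\qquad \mathcal P=\mathcal A\cap\ker\mathbf Q_{JB}.$$

Call $(E,F)$ *eligible* if $\mathbf Q$ is positive semi-definite for large $\lambda$ and $\mathcal B\ne\mathcal A$. For an eligible pair,

$$\mathbf A_B\xi=0\ \text{ and }\ \mathbf Q_{BB}\xi+\mathbf A_B^\top\eta=0\quad\Longrightarrow\quad\xi\in\mathcal P, \tag{7}$$

since the hypotheses give $\xi^\top\mathbf Q_{BB}\xi=0$. Hence $\ker K=\mathcal P\times\ker\mathbf A_J^\top$. As $\operatorname{rank}(\mathbf A_J)<j$, we also have

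$$\kappa(K)\ge\kappa(\mathbf A_J^\top)\ge\kappa_0\equiv\max\{0,m+1-j\}. \tag{8}$$

**Lemma 3.2** *If $T\ne\emptyset$, then $A_Jw=0$ for some $w$ with $w_T>0$, and every invariant direction has $(E,F)$ eligible.*

**Proof:** No $\eta$ satisfies $A_B^\top\eta=0$ and $0\ne A_T^\top\eta\ge0$. Otherwise, moving $y^*$ slightly along $-\eta$ would give an optimal solution with $s_T\ne0$. Tucker's theorem of the alternative supplies $w$. Along an invariant direction, the same argument applies for every small $\theta$, so $\mathcal B\ne\mathcal A$. □

The polynomial vectors in a subspace $\mathcal U\subseteq\mathbb R(\lambda)^J$ form a direct summand of $\mathbb R[\lambda]^J$. We use two consequences. First, $x$ is a polynomial vector plus an element of $\mathcal U$ exactly when $f^\top x$ is polynomial for every polynomial $f\perp\mathcal U$. Second, by scaling any $u\notin\mathcal U$ and adding an element of $\mathcal U$, we can make $u$ polynomial with $f^\top u=1$ for some such $f$. We then call $u$ *primitive modulo* $\mathcal U$, or just *primitive* if $\mathcal U=0$.

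The next lemma is algebraic. It holds for arbitrary $A$, symmetric $Q$, and disjoint $B$ and $T$.

**Lemma 3.3** *Let $\Sigma$ be a semialgebraic set of eligible pairs on which $\omega(K)$ has the constant value $\omega$. Suppose that $\mathcal A\ne0$ throughout $\Sigma$, or that $B=\emptyset$. Then $\operatorname{codim}(\Sigma)\ge\omega$.*

**Proof:** We construct $\omega$ independent normal vectors to $\Sigma$. At a point of $\Sigma$, choose

- $u_1\in\mathcal A$ primitive (take $u_1=0$ if $B=\emptyset$);
- $u_2\in\mathcal B$ primitive modulo $\mathcal A$;
- $u_3\in\mathcal B$ primitive modulo $\mathcal P$, and a rational $\zeta$, with $\mathbf Q_{BJ}u_3+\mathbf A_B^\top\zeta=0$.

To obtain $u_3$, solve $\mathbf Q_{BB}\xi+\mathbf A_B^\top\zeta=-\mathbf Q_{BJ}u_2$, $\mathbf A_B\xi=0$, and normalize $u_2+\xi$. This symmetric system is solvable because, by (7), its null vectors are orthogonal to its right-hand side.

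Let $Z$ be the real vector space of rational quadruples $(y_1,y_2,y_3,x)$ such that $x\in\mathcal A$ and

$$\mathbf A_B^\top y_1,\qquad \mathbf A_J^\top y_2,\qquad \pi\equiv\mathbf Q_{JB}x+\mathbf A_J^\top y_3$$

are polynomial. To each quadruple assign

$$\Xi=u_3x^\top+xu_3^\top,\qquad \Psi=y_1u_1^\top+y_2u_2^\top+y_3u_3^\top+\zeta x^\top .$$

First, we show that the linear map $\mathcal R=(\operatorname{Res}\Xi,\operatorname{Res}\Psi)$ has rank at least $\omega$. Consider the subspaces $Z_0\subseteq Z_1\subseteq Z_2\subseteq Z_3=Z$ given by

$$Z_2=\{y_3=0,\ x\in\mathcal P\},\qquad Z_1=\{y_3=0,\ x=0\},\qquad Z_0=Z_1\cap\{y_1=0,\ \mathbf A_J^\top y_2=0\}.$$

Let $r_i$ be the rank of $\mathcal R$ on $Z_i$. Any linear map on $Z_i$ that vanishes on $Z_{i-1}$ and on $Z_i\cap\ker\mathcal R$ has rank at most $r_i-r_{i-1}$.

*On $Z_0$,* some column of $\Psi$ is a fixed nonzero rational multiple of $y_2$. Hence $r_0\ge\varepsilon(\mathbf A_J^\top)$.

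*On $Z_1$,* suppose $\mathcal R=0$. The products $\mathbf A_B^\top\Psi$, $\mathbf A_J\Psi^\top$ and $\mathbf A_J^\top\Psi_{\bullet T}$ are polynomial, where $\Psi_{\bullet T}$ denotes the columns indexed by $T$. By (6), they vanish when $\Psi$ is replaced by $\Psi^-$. So the rows of $\mathbf A_J^\top\Psi^-$ lie in $\mathcal B$ and vanish on $T$; that is, they lie in $\mathcal A$. Take a polynomial $f\perp\mathcal A$ with $f^\top u_2=1$. Then $y_2=\Psi f$ and $\mathbf A_J^\top\Psi^-f=0$, so $y_2$ is zero in $\mathcal T(\mathbf A_J^\top)$. For a polynomial $g$ with $g^\top u_1=1$, the identity $y_1=\Psi g-(g^\top u_2)y_2$ shows that $y_1$ is zero in $\mathcal T(\mathbf A_B^\top)$. (This space is trivial if $B=\emptyset$.) Hence

$$r_1-r_0\ge\ell(\mathbf A_B^\top)+\ell(\mathbf A_J^\top).$$

*On $Z_2$,* take $i\in T$ with $(u_3)_i\ne0$. Column $i$ of $\Xi$ is $(u_3)_i\,x$. Hence $r_2-r_1\ge\dim\operatorname{Res}\mathcal P$.

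*On $Z_3$,* suppose $\mathcal R=0$. We have $\mathbf A_J\Xi=0$, and

$$\mathbf Q_{BJ}\Xi+\mathbf A_B^\top\Psi=\mathbf A_B^\top y_1u_1^\top+\mathbf A_B^\top y_2u_2^\top+\pi_Bu_3^\top$$

is polynomial. By (6), $\mathbf A_J\Xi^-=0$ and $\mathbf Q_{BJ}\Xi^-+\mathbf A_B^\top\Psi^-=0$. By (7), any vector $\Xi^-f$ that vanishes on $T$ lies in $\mathcal P$. This applies to the columns of $\Xi^-$ indexed by $T$, since $\Xi_{TT}=0$. By symmetry, it then applies to every $f\perp\mathcal P$. So for polynomial $f,g\perp\mathcal P$ we have $g^\top\Xi^-f=0$, and

$$g^\top\Xi f=(g^\top u_3)(f^\top x)+(g^\top x)(f^\top u_3) \tag{9}$$

is polynomial. Choose $g$ with $g^\top u_3=1$. Taking $f=g$ shows that $g^\top x$ is polynomial, and then so is every $f^\top x$. Thus $x$ is polynomial modulo $\mathcal P$. Hence $r_3-r_2\ge q$, where $q$ is the dimension of the space of $x$-components of $Z$, modulo polynomial vectors and $\mathcal P$.

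To compare these bounds with $\omega$, note that $\varepsilon(K)=\dim\operatorname{Res}\mathcal P+\varepsilon(\mathbf A_J^\top)$. Also, $(x,y)\mapsto x$ maps $\mathcal T(K)$ to $\mathcal T(\mathbf A_B)$. A class in its kernel has a representative with $x\in\mathcal A$, and so maps to the $q$-dimensional space above. A class in the kernel of this second map has a representative $(0,y)$ with $\mathbf A_J^\top y$ polynomial. Therefore

$$\ell(K)\le\ell(\mathbf A_B)+q+\ell(\mathbf A_J^\top).$$

Since $\ell(\mathbf A_B)=\ell(\mathbf A_B^\top)$, adding the four bounds gives $r_3\ge\omega$.

Second, we show that these residues give normal vectors. At each point, choose $u_1,u_2,u_3,\zeta$ and $\omega$ quadruples with independent images under $\mathcal R$. Sorting by the degrees of the numerators and denominators covers $\Sigma$ by countably many semialgebraic sets, one of which has dimension $\dim(\Sigma)$. So the choices can be made differentiably on a submanifold of $\Sigma$ of that dimension.

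Let a dot denote differentiation along a tangent vector $(\dot E,\dot F)$. Differentiating $\mathbf A_Bu_1=0$, $\mathbf A_Ju_2=0$, $\mathbf A_Bx=0$ and the definition of $\pi$ gives

$$\begin{aligned}
y_1^\top\dot E_Bu_1&=-(\mathbf A_B^\top y_1)^\top\dot u_1,\\
y_2^\top\dot E_Ju_2&=-(\mathbf A_J^\top y_2)^\top\dot u_2,\\
u_3^\top\dot F_{JB}x+y_3^\top\dot E_Ju_3+\zeta^\top\dot E_Bx&=u_3^\top\dot\pi .
\end{aligned}$$

The right-hand sides are polynomial. Adding and taking residues yields

$$\tfrac12\langle\operatorname{Res}\Xi,\dot F_{JJ}\rangle+\langle\operatorname{Res}\Psi,\dot E_J\rangle=0.$$

The tangent space thus satisfies $\omega$ independent linear equations. □

Taking $B=\emptyset$, $Q=0$ and $F$ positive definite gives, for any fixed $G_0$,

$$\operatorname{codim}\{G_1:\ker G\ne0,\ \omega(G^\top)=\omega\}\ge\omega . \tag{10}$$

We use this for the case in which the constraints alone determine $\xi$.

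**Lemma 3.4** *If $T\ne\emptyset$, the invariant directions with $\mathcal A=0$ have codimension at least $m+j-p-d+2\kappa_0$.*

**Proof:** Here $k\le m$. A bounded solution of (2) has its limit in $\ker K_0$, so Lemma 2.2 applies to $\mathbf A_B\xi=\beta$ with $U=P_0$. Since $\mathcal A=0$,

$$\xi=z_0+X(\lambda I+\Lambda)^{-1}e_1 .$$

Fix $a,z_0,X,\Lambda$. We claim that the directions in question have codimension at least $j-d+a+2\kappa_0$ within the affine space (3). The parameter count of Lemma 2.2 then gives total codimension at least

$$m-p+a(m-k-1)+j-d+a+2\kappa_0,$$

which suffices because $k\le m$.

Extend the columns of $X$ to a basis of $\mathbb R^J$, and those of $A_BX$ to a basis of $\mathbb R^m$. In these bases,

$$\mathbf A_J=\begin{pmatrix}\lambda I+\Lambda&C\\0&G\end{pmatrix},$$

where $C$ and $G$ are pencils whose constant terms $C_1$ and $G_1$ are free. Fix the values $\omega'=\omega(G^\top)$ and $\omega=\omega(\mathbf A_J^\top)$. We choose $G_1$, $C_1$, $F$ and $\gamma$ in turn.

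*The choice of $G_1$ has codimension at least $\omega'$.* Indeed, $\mathcal B\ne0$ implies $\ker G\ne0$, so (10) applies.

*The choice of $C_1$ has codimension at least $\omega-\omega'$.* Null vectors $(y_1,y_2)$ of $\mathbf A_J^\top$ have $y_1=0$, so $\varepsilon(\mathbf A_J^\top)=\varepsilon(G^\top)$. A class in $\mathcal T(\mathbf A_J^\top)$ has $y_1^-=(\lambda I+\Lambda^\top)^{-1}t$ for a unique $t\in\mathbb R^a$. The classes with $t=0$ come from $\mathcal T(G^\top)$. So the vectors $t$ that occur form a space of dimension at least $\omega-\omega'$.

Choose a primitive $u\in\ker G$, and put $v=\operatorname{Res}\big((\lambda I+\Lambda)^{-1}Cu\big)$. Since $C^\top y_1+G^\top y_2$ is polynomial, so is $y_1^\top Cu$. Its nonpolynomial part is $t^\top(\lambda I+\Lambda)^{-1}v$, so $t^\top\Lambda^iv=0$ for all $i$. Thus $v$ lies in a $\Lambda$-invariant subspace of codimension at least $\omega-\omega'$. A companion matrix has only finitely many invariant subspaces. Finally, $v$ is affine in $C_1$, with linear part $\sum_iu_i(-\Lambda)C_1e_i$. This map is onto because the entries $u_i$ of $u$ are coprime polynomials.

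*The choice of $F$ has codimension at least $a$.* Return to the original bases, and now let $u\in\mathcal B$ be primitive. By (2), $u^\top\mathbf Q_{JB}\xi=u^\top\gamma$ is polynomial. Since $e_1$ is cyclic for $\Lambda$, each $x_t=X(\lambda I+\Lambda)^{-1}t$ is a polynomial multiple of $\xi$ plus a polynomial vector. Hence

$$\operatorname{Res}(u^\top\mathbf Q_{JB}x_t)=0\qquad(t\in\mathbb R^a).$$

These are $a$ independent affine equations in $F$, provided $\Xi=ux_t^\top+x_tu^\top$ has zero residue only for $t=0$. If its residue is zero, (6) gives $\mathbf A_J\Xi^-=0$. Since $\Xi_{TT}=0$ and $\mathcal A=0$, the columns of $\Xi^-$ indexed by $T$ vanish. By symmetry, all its columns vanish on $T$, so $\Xi^-=0$. As in (9), $x_t$ is then polynomial. So $Xt=\operatorname{Res}x_t=0$, and $t=0$.

*The choice of $\gamma$ has codimension at least $j-d-\omega+2\kappa_0$.* Since $\xi$ is fixed, two possible values of $\gamma$ differ by an element of $\Gamma(\mathbf A_J^\top)$. Apply Lemma 3.1 and (8).

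The four bounds sum to $j-d+a+2\kappa_0$, as claimed. □

We can now prove the quadratic counterpart of Theorem 2.1.

**Theorem 3.1** *For a convex quadratic program satisfying (A), with all of $A,Q,b,c$ allowed to vary, the following hold.*

1. *If $T=\emptyset$ and $|B|\ge m$, then $\operatorname{codim}(H_Q)=\max\{0,d-p\}$.*
2. *If $T=\emptyset$ and $|B|<m$, then $\operatorname{codim}(H_Q)=m-p$.*
3. *If $T\ne\emptyset$, then $\operatorname{codim}(H_Q)=2m+1+\big|\,|B|+|T|-m-1\,\big|-p-d$.*

**Proof:** In each case we bound the codimension below and construct a family attaining the bound. In the constructions, $F$ ranges over the positive definite matrices.

To prove 1, expand $\mathbf A_B\xi=\beta$ at infinity. This gives $\beta\in E_BP_0+\operatorname{col}(A_B)$, a space of codimension at least $d-p$.

Conversely, put $r=\max\{0,p-d\}$. For almost all $E$, the pencil $\mathbf A_B$ is transversal and the space $L=\{\xi\in\ker A_B:E_B\xi\in\operatorname{col}(A_B)\}$ meets $P_0$ in dimension $r$. Form $\tilde G(\theta)$ from $\mathbf A_B$ as in Lemma 2.1, dividing $d$ rows by $\theta$. Let the columns of $W(\theta)$ be a continuous orthonormal basis of its null space, which is $L$ at $\theta=0$. Up to a nonzero constant,

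$$\det(K_0+\theta K_1)=\theta^{2d}\det(\tilde G\tilde G^\top)\det\!\big(W^\top(Q_{BB}+\theta F_{BB})W\big).$$

The eigenvalues of the last matrix are at least a positive multiple of $\theta$, and only $r$ of them tend to zero. So $\deg\det K\ge k+m-2d-r$. Lemma 3.1 gives $\operatorname{codim}\Gamma(K)\le d-p+r=\max\{0,d-p\}$, and Lemma 1.1 completes this case.

To prove 2, apply Lemma 2.2 to $\mathbf A_B$ with $U=P_0$. This gives the lower bound $m-p$. Conversely, $\mathbf A_B^\top$ is transversal for almost all $E$. Then $E_B$ is injective on $P_0$, and $\mathbf A_B^\top\eta=\gamma-F_{BB}\xi$ has a bounded solution for every $\gamma$ and every $\xi\in P_0$. Thus $\Gamma(K)\supseteq\mathbb R^k\times E_BP_0$, and Lemma 1.1 shows that the bound is attained.

In 3, the stated value equals $m+j-p-d+2\kappa_0$. Consider invariant directions with $\mathcal A\ne0$ and $\omega(K)=\omega$. By Lemmas 3.2 and 3.3, their pairs $(E,F)$ have codimension at least $\omega$. By Lemmas 1.1 and 3.1 and by (8), each fiber has codimension at least $m+j-p-d-\omega+2\kappa_0$. The sum is the required lower bound. Lemma 3.4 covers $\mathcal A=0$.

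For the construction, suppose that for each large $\lambda$ the matrix $\mathbf A_J$ has a null vector that is positive on $T$. Then every small $(\gamma,\beta)\in\Gamma(K)$ gives an invariant direction. Indeed, Lemma 1.1 supplies an optimal solution with supports $B$ and $N$, and its $x$ is the unique primal optimum. Every optimal $s$ then has $s_B=0$ and $s_J\in\operatorname{col}(\mathbf A_J^\top)$. Multiplying by the null vector shows that $s_T=0$.

Take $w$ from Lemma 3.2, and note that $\dim\ker A_J=j-m+d$.

If $j>m$, we can choose $E_J$ with $E_Jw=0$ and $\mathbf A_J$ transversal. By Lemma 2.1, all nearby $E$ have the required null vectors. For these, $K_1$ is injective on $\ker K_0$: the equation $K_1(\xi,\eta)=0$ gives $\xi^\top F_{BB}\xi=0$, so $\xi=0$, and then $\eta=0$ by transversality. By (1), we obtain a family of codimension at most $m+j-p-d$.

If $j\le m$, consider those $E$ for which, for some such $w$,

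$$E_Jw=0\qquad\text{and}\qquad\{z\in\ker A_J:E_Jz\in\operatorname{col}(A_J)\}=\mathbb Rw. \tag{11}$$

For each $w$, they form a nonempty open subset of a subspace of codimension $m$. The line $\mathbb Rw$ is determined by $E$ and ranges over a family of dimension $j-m+d-1$. So these $E$ have codimension $2m+1-j-d$.

By (11), $\mathbf A_J^\top$ takes values in $w^\perp$ and is transversal as a pencil into that space. Hence $\Gamma(\mathbf A_J^\top)=w^\perp$. It follows that $(\gamma,E_B\xi)\in\Gamma(K)$ whenever $\xi\in P_0$ and $\gamma\in F_{JB}\xi+w^\perp$. Also, $E_B$ is injective on $P_0$ by (11), since $w_T\ne0$. Thus $\operatorname{codim}\Gamma(K)\le m+1-p$, and the total is at most $3m+2-j-p-d$, as required. □

The criterion of Corollary 2.1 becomes an inequality.

**Corollary 3.1** *The cone $H_Q$ has an interior point if, and only if, $T=\emptyset$ and $\dim(P^*)\ge\dim(D^*)$.*

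**Proof:** Since $p\le k$ and $d\le m$, the codimensions in cases 2 and 3 are positive. If $T=\emptyset$, then $p-d\le k-m$, so $p\ge d$ places us in case 1. □

For rim perturbations, each dimension of the optimal set removes a degree of freedom. When all the data vary and strict complementarity fails, each one adds a degree of freedom.

**Corollary 3.2** *If $T\ne\emptyset$, then $\dim(H_Q)-\dim(P^*\times D^*)$ depends only on $m$, $n$ and $|N|$.* □

## 4 Concluding Comments

Under (A), a linear program loses $p+d$ degrees of freedom when only its rim varies. When all its data vary, the region with the same partition has local codimension $|p-d|$. Requiring straight segments costs a further $\operatorname{rank}(A_B)$, unless $p=d$. For quadratic programs, failure of strict complementarity is much more expensive than it is for the rim. With a unique primal-dual solution and $|B|\ge m$, a single index in $T$ costs $m+|B|+1$ degrees of freedom rather than one.

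Theorem 3.1 does not reduce to Theorem 2.1 at $Q=0$, because it allows a linear program to become quadratic. We have not determined the dimension when $A$ varies while a nonzero $Q$ is held fixed.
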